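\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,algorithm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\be}{\mathbf{e}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bD}{\boldsymbol{\Delta}}\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}\DeclareMathOperator{\val}{val}

\begin{document}

\title{\huge Exact L0 Minimization with Two-Scale Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

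\begin{abstract}
Given a design matrix $\bS\in\mathbb{R}^{N\times M}$ and measurements $\by$, L0 minimization asks for the sparsest $\bx$ with $\bx\bS=\by$. The problem is NP-hard. The usual decoders of compressed sensing solve it only under a promise on the signal, for example that the sparsity $K$ is well below $M$.

We give a random full-spark design for which L0 minimization can be solved for \emph{every} $\by$. Our decoder is deterministic, and it lists all $K$-sparse solutions even when $M=K+1$. If the entries have $N^{O(\log M)}$ bits, the decoder runs in time polynomial in the length of its input, hence quasi-polynomial in $N$. For every fixed $\epsilon>0$, entries with polynomially many bits allow time $\exp(O(N^{\epsilon}))$. Every real design, including a Gaussian or $\alpha$-stable one, can be rounded to a design with these properties. Over large prime fields, the same matrices define linear MDS codes of every rate with maximum-likelihood decoding in the same running times.

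The method comes from an ``idealized'' algorithm. If $\by$ could be differentiated with respect to the design, the sparse solutions would appear as joint eigenvalues of the derivatives. Lattice reduction recovers a substitute for these derivatives from the single vector $\by$, and $O(\log M)$ orders of accuracy turn out to be enough. The result concerns complexity and is not practical. Time polynomial in $N$ remains open.
\end{abstract}

\section{Introduction}

In {\em Compressed Sensing (CS)}~\cite{Donoho,CRT}, a sparse signal $\bx\in\mathbb{R}^{1\times N}$ is observed through $\by=\bx\bS$, where $\bS\in\mathbb{R}^{N\times M}$ is the design matrix. Most decoders in the field are substitutes for
\begin{align}\label{eqn_L0}
\min_{\bx}\ \|\bx\|_0\quad\text{subject to}\quad \bx\bS=\by ,
\end{align}
which is NP-hard~\cite{Natarajan}. Li and Zhang~\cite{LZ} proposed to attack exact recovery by changing the design. Their ``L0 projections'' have $\alpha$-stable entries with $\alpha\approx0$, which lie on widely separated scales. Their decoder reads off the coordinates visible at the leading scale and repeats on the residual. Under idealized assumptions, they find that $3$ measurements suffice for $K=2$, and about $5K$ in general.

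In this paper, we ask how far separation of scales can be pushed. Is there a design for which (\ref{eqn_L0}) itself is tractable, whatever $\by$ may be? To rule out trivial answers, such as a direct sum of small blocks, we require {\em full spark}: any $M$ rows of $\bS$ are linearly independent.

\subsection{L0 Minimization and the Number of Measurements}

We call $\bx$ {\em $K$-sparse} if $\|\bx\|_0\leq K$. When $M\leq K$, any $M$ rows of a full-spark design explain $\by$, and recovery is impossible. With $M=K+1$ random measurements, a fixed signal is identifiable~\cite{Baron}. Identifying all signals at once takes $M\geq2K$. In between, some vectors $\by$ have several $K$-sparse explanations, and the natural task is to list them.

The extreme case $K=M-1$ of this task solves (\ref{eqn_L0}). We take the sparsest vector on the list, and if the list is empty, the solution supported on any $M$ rows is optimal. Exhaustive search examines $\binom{N}{M-1}$ supports. To our knowledge, no family of full-spark designs with $M=N/2$ was previously known to allow time $2^{o(N)}$.

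\subsection{The Two-Scale Design}

Throughout, $1\leq K<M\leq N$ and $g=M-K$. We choose integers $a,b\geq1$ and define $n$ and $D$ by
\begin{align}\label{eqn_param}
\binom{a+b}{a}>\frac{M}{g},\hspace{0.4in} n=a+1,\hspace{0.4in} D=(2N^2)^{n}.
\end{align}
Let $p$ be a prime with $2^{D^3}<p<2^{D^3+1}$. We sample two independent $N\times M$ matrices with i.i.d.\ entries. Those of $\bA$ are uniform on $\{1,\dots,2^{4N^2}\}$, and those of $\bB$ are uniform on $\{0,\dots,p-1\}$. A {\em two-scale design} is any integer matrix $\bS$ with
\begin{align}\label{eqn_design}
\bS\equiv\bA+p\bB \pmod{p^2}.
\end{align}
The basic example is $\bS=\bA+p\bB$, whose entries are i.i.d.\ and have $N^{O(a)}$ bits.

Condition (\ref{eqn_design}) constrains only the two lowest base-$p$ digits. Given any real matrix and any $\tau>0$, take an integer $Q\geq p^2/\tau$. Then some $\bS$ satisfying (\ref{eqn_design}) has $\bS/Q$ within $\tau$ of the given matrix in every entry. In this sense, our results apply to a suitable rounding of every design, including that of~\cite{LZ}.

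\subsection{The Proposed Recovery Algorithm}

For $I\subseteq[N]=\{1,\dots,N\}$, we write $\bS_I$ for the submatrix with rows in $I$, $\spn\bS_I$ for its row space, and $\ker\bS_I$ for the space of column vectors that it annihilates. The decoder, Alg.~\ref{alg_recovery}, grows a tree of partial supports $T$. It obtains $\bA$ by reducing $\bS$ modulo $p$.

\begin{algorithm}[h]{\small
\textbf{Input:} $K$, $a$, $b$, $p$, a two-scale design $\bS$, and $\by\in\mathbb{Q}^{1\times M}$.\\

\textbf{Output:} All $K$-sparse solutions of $\bx\bS=\by$. Start from $T=\emptyset$ and treat each node $T$ as follows.\\

\textbf{Residual:} Find the vector $\bc$ supported on $T$ for which $\by-\bc\bS$ vanishes in its first $|T|$ coordinates. If $\by=\bc\bS$, output $\bc$ and close the node. If not, and $|T|=K$, close the node. Otherwise, scale $\by-\bc\bS$ to an integer vector $\by^T\not\equiv0\pmod p$.\\

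\textbf{Lifting:} Apply Lemma~\ref{lem_lift} to $\by^T$, to obtain a vector $\hat\by$ and matrices $\bG_1,\dots,\bG_N$.\\

\textbf{Search:} Apply Lemma~\ref{lem_search} to $\bG_1,\dots,\bG_N$, to obtain a family $\mathcal{J}$ of subsets of $[N]$.\\

\textbf{Iterations:} For each $J\in\mathcal{J}$ with $|T\cup J|\leq K$, try to solve $\bar\bx\bA=\hat\by$ over $\F_p$ with $\bar\bx$ supported on $T\cup J$. If there is a solution, make $T\cup\supp\bar\bx$ a child of $T$. Remove repeated children, and treat the others in turn.
}\caption{The proposed recovery algorithm.}\label{alg_recovery}
\end{algorithm}

\begin{theorem}\label{thm_main}
With probability at least $1-2^{-N}$ over $(\bA,\bB)$, the following holds for all $\bS$ satisfying (\ref{eqn_design}) and all $\by\in\mathbb{Q}^{1\times M}$ simultaneously. The matrix $\bS$ has full spark. Alg.~\ref{alg_recovery} outputs exactly the $K$-sparse solutions of $\bx\bS=\by$, and there are at most $(M-1)/(M-K)$ of them. The algorithm uses at most $(N+1)^{a+b}\,\ell^{O(1)}$ bit operations, where $\ell$ is the bit length of $(p,\bS,\by)$ and the exponent of $\ell$ is an absolute constant.
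\end{theorem}

Three choices of $(a,b)$ are of particular interest. The bit lengths below refer to $\bS=\bA+p\bB$.
\begin{enumerate}
\item \textbf{L0 minimization in quasi-polynomial time.} Let $K=M-1$ and $a=b=\lfloor\log_2M\rfloor+1$. The entries have $N^{O(\log M)}$ bits. Since $(N+1)^{a+b}\leq D^3\leq\ell$, problem (\ref{eqn_L0}) is solved in time $\ell^{O(1)}$.
\item \textbf{L0 minimization with polynomially many bits.} Let $K=M-1$, fix $a$, and let $b=\lceil aM^{1/a}\rceil$. Then $\binom{a+b}{a}\geq(1+b/a)^a>M$. The entries have $N^{O(1)}$ bits, and (\ref{eqn_L0}) is solved in time $\exp(O(M^{1/a}\log N))\,\ell^{O(1)}$.
\item \textbf{A constant fraction of extra measurements.} If $M\geq(1+\gamma)K$ with $0<\gamma\leq1/2$, let $a=b=\lfloor\log_2(1+1/\gamma)\rfloor+1$. The entries have $N^{O(\log 1/\gamma)}$ bits, and the time is $\ell^{O(1)}$.
\end{enumerate}
Sec.~\ref{sec_noise} extends the theorem to real signals measured at finite precision, and Sec.~\ref{sec_codes} to finite fields.

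\section{Intuition}\label{sec_intuition}

\subsection{Why Is Lattice Reduction Alone Not Enough?}

A set $I$ of size $M-1$ explains $\by$ exactly when $\by\bv_I=0$, where $\bv_I$ is the integer vector of cofactors of $\bS_I$. If $\by$ is a typical real point of this hyperplane, then $\bv_I$ is its only integer relation up to scaling, and lattice reduction finds it. A worst-case $\by$, however, has $M-1$ independent short relations. Locating the cofactor vectors in their span is the problem we started with.

\subsection{An Example with $K=2$ and the ``Idealized'' Algorithm}

Let $M=3$, and let $\by$ lie in both $\spn(\bs_1,\bs_2)$ and $\spn(\bs_3,\bs_4)$, where $\bs_i$ is the $i$-th row of $\bS$. Up to scaling,
\begin{align}\notag
\by=-\det(\bs_2,\bs_3,\bs_4)\,\bs_1+\det(\bs_1,\bs_3,\bs_4)\,\bs_2 .
\end{align}
Let $\bG_1$ be the matrix whose $j$-th row is the derivative of this formula with respect to $s_{1j}$. It multiplies $\bs_1\times\bs_2$ by $-\det(\bs_2,\bs_3,\bs_4)$, and it sends $\bs_3\times\bs_4$ to zero. These two eigenvalues are the first coordinates of the two sparse solutions.

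The ``idealized'' algorithm assumes that such a formula for $\by$ is given. It computes one matrix $\bG_i$ for each row of the design, and it finds the sparse solutions among the joint eigenvalues (Lemma~\ref{lem_ideal}).

\subsection{The Intuition for the Two Scales}

In reality we have one vector $\by$ and no formula. We regard $\bS$ as a point $p$-adically close to $\bA$, and expand each $\bv_I$ in a Taylor series around $\bA$. The Taylor coefficients are minors of $\bA$, so they are tiny compared with $p$. Lattice reduction finds a space containing all the truncated series that annihilate $\by$. This space also contains spurious series, and we make no attempt to recognize them. Because $\bB$ is random, there is a polynomial formula that annihilates all of them, true and spurious, up to order $n$. We differentiate that formula.

The price is that the eigenvalue equation becomes $\bG_i\bv\equiv p\,\hat x_i\bv\pmod{p^n}$. Each multiplication by a $\bG_i$ thus uses up one power of $p$, and only $a$ multiplications are available. Our search spends one only in return for a large drop in the dimension of the space of candidates. This is why $a\approx\log_2M$ is enough.

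\section{Two Baselines: Algebraic Decoding and Lattice Reduction}

Listing sparse solutions is list decoding of the linear code $\{\bc:\bc\bS=0\}$, and (\ref{eqn_L0}) is maximum-likelihood decoding. For Vandermonde designs, Prony's method handles $M\geq2K$~\cite[Theorem 2.15]{FR}. List decoding~\cite{GS} goes further and has been adapted to compressed sensing~\cite{PH}. Very recently, Reed--Solomon codes over prime fields were shown to be list decodable in polynomial time when $M-K\geq\gamma N$, for any fixed $\gamma>0$~\cite{BCPZZ,Jeronimo}. Those results allow far smaller fields than ours, but do not reach $M-K=1$. At $M-K=1$, Guruswami and Vardy~\cite{GV} proved that Reed--Solomon decoding is NP-hard, over fields whose elements have polynomially many bits. They also pointed out that no useful family of codes was known to have a polynomial-time maximum-likelihood decoder.

Folded Reed--Solomon codes~\cite{GR} can be decoded in time polynomial in the inverse of the gap to capacity~\cite{AHS}, so for them the gap can be made very small. Their symbols are vectors, however, and the codes are linear only over a smaller field. They do not give scalar measurements $\by=\bx\bS$. For generic linear codes, the list size bound in Theorem~\ref{thm_main} is known from the theory of higher-order MDS codes~\cite{Roth,BGM}, without an efficient decoder.

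Lattice reduction~\cite{LLL} and integer relation detection~\cite{HJLS} can recover a signal from very few precise measurements. In~\cite{GKZ} one measurement suffices, provided the entries of the signal are rational with bounded size or come from a known finite set. We assume nothing about the nonzero values, and $\by$ may be chosen after seeing $\bS$.

Several of our ingredients have precedents. Lemma~\ref{lem_transfer} is a counting argument in the style of Heintz and Schnorr~\cite{HS}. The search in Lemma~\ref{lem_search} follows the pattern of the halving algorithm~\cite{Littlestone}, and its logarithmic depth resembles low-support concentration in identity testing~\cite{ASS}. Trapping all solutions in a small space and then pruning is standard in list decoding; see~\cite{AHS}. What we believe to be new is the use of derivatives with respect to the design, recovered from a single measurement vector.

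\section{Analysis of the ``Idealized'' Algorithm}\label{sec_ideal}

\subsection{Notation}

Let $\bZ=(z_{ij})$ be an $N\times M$ matrix of indeterminates, and let $\partial_{ij}=\partial/\partial z_{ij}$. For $|I|=r<M$ and $r<l\leq M$, define the column vector $\bv_{I,l}(\bZ)$ as follows. It is supported on $[r]\cup\{l\}$, and its entries there are the signed maximal minors of the submatrix of $\bZ_I$ with columns $[r]\cup\{l\}$. Thus $\bZ_I\bv_{I,l}(\bZ)=0$, and the $l$-th entry is, up to sign, the minor on columns $[r]$. For $I=\emptyset$ we take the unit vector $\be_l$.

Whenever the minor on columns $[r]$ is nonzero, these $M-r$ {\em cofactor vectors} form a basis of the kernel. We use the Schwartz--Zippel lemma~\cite{Schwartz}: a nonzero polynomial of degree $d$ vanishes with probability at most $d/H$ when its variables are independent and uniform on a set of $H$ field elements.

\subsection{Sparse Solutions as Joint Eigenvalues}

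\begin{lemma}\label{lem_ideal}
Let $\F$ be a field and $\bY\in\F(\bZ)^{1\times M}$. Let $\bG_i$ be the $M\times M$ matrix with $j$-th row $\partial_{ij}\bY$. If $\bY=\bx\bZ$, where $\bx\in\F(\bZ)^{1\times N}$ is supported on $I$, then $\bG_i\bv=x_i\bv$ for all $i\in[N]$ and all $\bv\in\ker\bZ_I$.

\noindent\textbf{Proof:}\ We have $(\partial_{ij}\bY)\bv=(\partial_{ij}\bx)\bZ\bv+x_iv_j$. The first term is zero, because $\partial_{ij}\bx$ is supported on $I$.$\hfill\square$
\end{lemma}

\subsection{The Number of Branches}

Eigenspaces for different eigenvalues are independent. This gives the inequality that controls the branching of Alg.~\ref{alg_recovery}. For $T=\emptyset$, it is the generalized Singleton bound for generic codes~\cite{Roth,BGM}.

\begin{lemma}\label{lem_branch}
With probability at least $1-2^{-N-1}$, the matrix $\bA$ has the following properties over $\F_p$.
\begin{enumerate}
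\item Every square submatrix of $\bA$ is nonsingular.
\item Let $|T|<M$ and $\bar\by\notin\spn\bA_T$. Let $T_1,\dots,T_L\supseteq T$ be distinct sets of size less than $M$. Suppose that $\bar\by\in\spn\bA_{T_k}$, and that $\bar\by\notin\spn\bA_{T_k\setminus\{i\}}$, for all $k$ and all $i\in T_k\setminus T$. Then
\begin{align}\label{eqn_branch}
\sum_{k=1}^L\left(M-|T_k|\right)\leq M-|T|-1 .
\end{align}
\end{enumerate}
\textbf{Proof:}\ See Appendix~\ref{app_branch}.$\hfill\square$
\end{lemma}

\section{Analysis of the Proposed Algorithm}\label{sec_theory}

\subsection{Two Tools}

For a polynomial $f$, let $\ord f$ be the least total degree of its monomials. For an integer $m$, let $\val m$ be the exponent of $p$ in $m$. Both are $\infty$ at zero. We write
\begin{align}\notag
\bD=\bS-\bA\equiv p\bB\pmod{p^2}.
\end{align}
For every $f\in\mathbb{Z}[\bZ]$ we have $\val f(\bD)\geq\ord f$. The next lemma gives equality for all the determinants we will meet, including those that depend on $\by$. Call $f\in\mathbb{Z}[\bZ]$ {\em small} if its degree is at most $n$ and its coefficients are at most $2^{2D}$ in absolute value.

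\begin{lemma}\label{lem_transfer}
With probability at least $1-2^{-N-1}$ over $\bB$, the following holds. If $f$ is the determinant of a square matrix of order at most $M$ with small entries, and $\bD\equiv p\bB\pmod{p^2}$, then $\val f(\bD)=\ord f$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app_transfer}.$\hfill\square$
\end{lemma}

From now on, we assume that the conclusions of Lemmas~\ref{lem_branch} and~\ref{lem_transfer} hold. This has probability at least $1-2^{-N}$, and everything else in the proof of Theorem~\ref{thm_main} is deterministic. In particular, every square minor of $\bS$ is prime to $p$, so $\bS$ has full spark.

The second tool is a standard consequence of the LLL algorithm. All norms are Euclidean.

\begin{lemma}\label{lem_LLL}
Given a rational basis of a lattice of rank $d$ and a rational $R>0$, one can compute in polynomial time linearly independent lattice vectors, each of norm at most $2^dR$, whose linear span contains every lattice vector of norm at most $R$.

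\noindent\textbf{Proof:}\ The algorithm of~\cite{LLL} computes in polynomial time a basis $\bu_1,\dots,\bu_d$ whose Gram--Schmidt vectors satisfy $\|\bu_j\|^2\leq2^{i-1}\|\bu_i^*\|^2$ for $j\leq i$. Let $r$ be the largest index with $\|\bu_r^*\|\leq R$, or $0$ if there is none. Return $\bu_1,\dots,\bu_r$. A lattice vector outside their span has norm at least $\min_{i>r}\|\bu_i^*\|>R$.$\hfill\square$
\end{lemma}

\subsection{Analysis of the Lifting Step}

The following lemma replaces the formula assumed by the ``idealized'' algorithm. Its output $\hat\by$ may differ from the input $\by$. What matters is that every support which explains $\by$ also explains $\hat\by$ modulo $p^n$.

\begin{lemma}\label{lem_lift}
Given $\by\in\mathbb{Z}^{1\times M}$ with $\by\not\equiv0\pmod p$, one can compute in time $\ell^{O(1)}$ an integer vector $\hat\by\not\equiv0\pmod p$ and integer $M\times M$ matrices $\bG_1,\dots,\bG_N$ with the following properties.
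\begin{enumerate}
\item If $y_j=0$, then $\hat y_j\equiv0\pmod p$.
\item If $|I|<M$ and $\by\in\spn\bS_I$, then there is an integer vector $\hat\bx$ supported on $I$ such that
\begin{align}\label{eqn_eigen}
\hat\bx\bS\equiv\hat\by,\hspace{0.4in}\bG_i\,\bv_{I,l}(\bS)\equiv p\,\hat x_i\,\bv_{I,l}(\bS)\pmod{p^n}
\end{align}
for all $i\in[N]$ and $|I|<l\leq M$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}\ Fix $j_0$ such that $y_{j_0}$ is prime to $p$.

\medskip\noindent\textbf{Step 1: Short relations.} Identify a column vector of polynomials with the list of its coefficients, and consider the lattice
\begin{align}\notag
\mathcal{L}=\left\{\bw\in\mathbb{Z}[\bZ]^M:\ \deg\bw<n,\ \ \by\,\bw(\bD)\equiv0\pmod{p^n}\right\}.
\end{align}
Its rank is at most $M(NM+1)^{n-1}\leq D$. The congruence determines the constant term of $w_{j_0}$ modulo $p^n$ from the other coefficients, which gives an explicit basis. Apply Lemma~\ref{lem_LLL} with $R=2^D$. Let $\mathcal{W}$ consist of the vectors returned, together with $z_{11}^n\be_1,\dots,z_{11}^n\be_M$. Every $\bw\in\mathcal{W}$ has small entries and satisfies
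\begin{align}\label{eqn_relation}
\by\,\bw(\bD)\equiv0\pmod{p^n}.
\end{align}

Suppose $|I|<M$ and $\by\in\spn\bS_I$. Put $\bv(\bZ)=\bv_{I,l}(\bA+\bZ)$, and let $\bv^{<n}$ be its part of degree less than $n$. Since $\by\,\bv(\bD)=0$, we have $\bv^{<n}\in\mathcal{L}$. Each coefficient of $\bv$ is zero or, up to sign, a minor of $\bA$ (possibly the empty minor $1$). It is therefore at most $(N2^{4N^2})^N\leq2^{5N^3}$ in absolute value. As $D\geq4N^4\geq\max\{8N^3,64\}$, we get $\|\bv^{<n}\|\leq\sqrt D\,2^{5N^3}\leq2^D$. Hence
\begin{align}\label{eqn_inspan}
\bv^{<n}\in\spn_{\mathbb{Q}}\mathcal{W}.
\end{align}
In the same way, $\be_j\in\spn_{\mathbb{Q}}\mathcal{W}$ whenever $y_j=0$.

\medskip\noindent\textbf{Step 2: A formula.} Consider the integer matrix with columns $\bw(\bD)$, $\bw\in\mathcal{W}$. It has rank $M$, because Lemma~\ref{lem_transfer} applied to $z_{11}$ shows $\Delta_{11}\neq0$. Let $\nu$ be the least valuation of its minors of order $M-1$, and let $\bw_1,\dots,\bw_{M-1}\in\mathcal{W}$ be the columns of a minor that attains it. Define the polynomial row vector $\bY$ by
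\begin{align}\notag
\bY\bw=\det(\bw_1,\dots,\bw_{M-1},\bw)\quad\text{for all }\bw .
\end{align}
By Lemma~\ref{lem_transfer}, $\ord Y_j=\val Y_j(\bD)\geq\nu$ for all $j$, with equality for some $j$.

Let $\bw\in\mathcal{W}$. In the matrix $(\bw_1,\dots,\bw_{M-1},\bw)$ evaluated at $\bD$, replace row $j_0$ by the combination of all rows with coefficients $y_1,\dots,y_M$. This multiplies the determinant by $y_{j_0}$, which is prime to $p$. By (\ref{eqn_relation}), the new row is divisible by $p^n$, and its cofactors are divisible by $p^\nu$. So $\val(\bY\bw)(\bD)\geq\nu+n$. Lemma~\ref{lem_transfer} turns this into a statement about polynomials:
\begin{align}\label{eqn_order}
\ord(\bY\bw)\geq\nu+n .
\end{align}
By linearity, (\ref{eqn_order}) holds on all of $\spn_{\mathbb{Q}}\mathcal{W}$. We now define
\begin{align}\notag
\hat\by=p^{-\nu}\,\bY(\bD),\hspace{0.4in} j\text{-th row of }\bG_i=p^{1-\nu}\,(\partial_{ij}\bY)(\bD).
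\end{align}
These have integer entries, since differentiation lowers the order by at most one. Also $\hat\by\not\equiv0\pmod p$. Taking $\bw=\be_j$ in (\ref{eqn_order}) proves property 1.

\medskip\noindent\textbf{Step 3: Differentiation.} Let $I$ and $\bv$ be as in Step 1, and let $r=|I|$. The entries of $\bv-\bv^{<n}$ have order at least $n$, and those of $\bY$ have order at least $\nu$. With (\ref{eqn_inspan}) and (\ref{eqn_order}), this gives
\begin{align}\label{eqn_order_v}
\ord(\bY\bv)\geq\nu+n .
\end{align}
Evaluating at $\bD$ shows that $\hat\by\,\bv_{I,l}(\bS)\equiv0\pmod{p^n}$ for every $l>r$.

The minor of $\bS_I$ on columns $[r]$ is prime to $p$. So we can choose an integer vector $\hat\bx$, supported on $I$, such that $\hat\by-\hat\bx\bS$ vanishes modulo $p^n$ in its first $r$ coordinates. Its product with $\bv_{I,l}(\bS)$ also vanishes modulo $p^n$, and the $l$-th entry of $\bv_{I,l}(\bS)$ is prime to $p$. Hence the remaining coordinates vanish too, and $\hat\bx\bS\equiv\hat\by\pmod{p^n}$.

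By (\ref{eqn_order_v}), the polynomial $(\partial_{ij}\bY)\bv+\bY\,\partial_{ij}\bv$ has order at least $\nu+n-1$. Evaluate it at $\bD$ and multiply by $p^{1-\nu}$, to obtain
\begin{align}\label{eqn_diff}
\big(\bG_i\,\bv(\bD)\big)_j+p\,\hat\by\,(\partial_{ij}\bv)(\bD)\equiv0\pmod{p^n}.
\end{align}
On the other hand, $\hat\bx(\bA+\bZ)\bv(\bZ)=0$ identically in $\bZ$. Differentiating this identity gives $\hat\bx\bS\,(\partial_{ij}\bv)(\bD)=-\hat x_i\,v_j(\bD)$. Substituting $\hat\by\equiv\hat\bx\bS$ in (\ref{eqn_diff}) proves (\ref{eqn_eigen}).

\medskip\noindent\textbf{Step 4: Running time.} Since $D\leq\log_2p\leq\ell$, Step 1 takes time $\ell^{O(1)}$. To find the minor in Step 2, run Gaussian elimination, always pivoting on a remaining entry of least valuation. These operations are invertible over the rationals with denominators prime to $p$, and the valuations of the pivots do not decrease. The first $M-1$ pivots therefore select a minor of least valuation. We never expand $\bY$ as a polynomial. Each entry of $\bY(\bD)$ is an integer determinant, and each entry of $(\partial_{ij}\bY)(\bD)$ is a sum of $M-1$ such determinants.$\hfill\square$

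\subsection{Analysis of the Search Step}

Modulo $p$, all the eigenvalues in (\ref{eqn_eigen}) are zero, so ordinary diagonalization does not reveal $\hat\bx$. We use products of the $\bG_i$ instead.

\begin{lemma}\label{lem_search}
Given $\bG_1,\dots,\bG_N$ from Lemma~\ref{lem_lift}, one can compute in time $(N+1)^{a+b}\ell^{O(1)}$ a family $\mathcal{J}$ of at most $(N+1)^{a+b-2}$ subsets of $[N]$ with the following property. Suppose that $\hat\bx$ is an integer vector, and that $\bG_i\bv\equiv p\,\hat x_i\bv\pmod{p^n}$ holds for all $i$ and for $g$ integer vectors $\bv$ that are linearly independent modulo $p$. Then $\supp(\hat\bx\bmod p)\in\mathcal{J}$.
\end{lemma}

\noindent\textbf{Proof:}\ For a word $\omega=i_1\cdots i_k$ over $[N]$, let $\bG_\omega=\bG_{i_1}\cdots\bG_{i_k}$ and $\hat x_\omega=\hat x_{i_1}\cdots\hat x_{i_k}$. Empty products are the identity and $1$. A {\em table of depth $h$} is a function from words of length at most $h$ to $\F_p^M$. For $h\geq1$, the linear map $\sigma_i$ defined by $(\sigma_im)(\omega)=m(i\omega)$ sends tables of depth $h$ to tables of depth $h-1$.

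\medskip\noindent\textbf{A small space of tables.} For $\bv\in\mathbb{Z}^M$ and $|\omega|\leq a$, let $\Phi(\bv)(\omega)=p^{a-|\omega|}\bG_\omega\bv$. Define a space of tables of depth $a$ by
\begin{align}\notag
\mathcal{M}_0=\left\{p^{-a}\,\Phi(\bv)\bmod p:\ \bv\in\mathbb{Z}^M,\ \Phi(\bv)\equiv0\pmod{p^a}\right\}.
\end{align}
The admissible $\bv$ form a subgroup of $\mathbb{Z}^M$, which has $M$ generators. Thus $\dim\mathcal{M}_0\leq M$. There are at most $2N^a\leq D$ words, so generators can be found in time $\ell^{O(1)}$ by solving linear congruences~\cite{KB}.

Let $\hat\bx$ be as in the statement, and let $U\subseteq\F_p^M$ be the span of its $g$ vectors. For each of them, $\Phi(\bv)(\omega)\equiv p^a\hat x_\omega\bv\pmod{p^{a+1}}$, because $n=a+1$. Hence $\mathcal{M}_0$ contains the tables
\begin{align}\label{eqn_tables}
m_{\bu}(\omega)=\hat x_\omega\bu,\hspace{0.3in}\bu\in U .
\end{align}
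At every depth, these form a space of dimension $g$, as one sees from the empty word. Moreover $\sigma_im_{\bu}=\hat x_im_{\bu}$, where the right side is taken at depth one less.

\medskip\noindent\textbf{The search.} We label the coordinates $i=1,\dots,N$ in turn as ``zero'' or ``nonzero''. A state consists of integers $a',b'\geq1$ and a space $\mathcal{M}$ of tables of depth $a'$ with
\begin{align}\label{eqn_state}
\dim\mathcal{M}<g\binom{a'+b'}{a'}.
\end{align}
The initial state $(a,b,\mathcal{M}_0)$ satisfies (\ref{eqn_state}) by (\ref{eqn_param}). At coordinate $i$, we branch into a {\em default} label, which keeps the state, and an {\em exceptional} label, which changes it.

\medskip\noindent\textbf{Case 1:} $\dim\sigma_i\mathcal{M}<g\binom{a'+b'-1}{a'-1}$. The default is ``zero''. The exception is ``nonzero'', with new state $(a'-1,\,b',\,\sigma_i\mathcal{M})$.

\medskip\noindent\textbf{Case 2:} Otherwise, (\ref{eqn_state}) and Pascal's rule give $\dim(\mathcal{M}\cap\ker\sigma_i)<g\binom{a'+b'-1}{a'}$. The default is ``nonzero''. The exception is ``zero'', with new state $(a',\,b'-1,\,\mathcal{M}\cap\ker\sigma_i)$.

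\medskip
Both exceptions preserve (\ref{eqn_state}). We discard a branch when $a'$ or $b'$ reaches $0$, in which case $\dim\mathcal{M}<g$. Every completed branch contributes its set of ``nonzero'' coordinates to $\mathcal{J}$. A branch is determined by the positions of its exceptions, and a surviving branch has at most $a+b-2$ of them. This gives the bounds on $|\mathcal{J}|$ and on the time.

Finally, follow the branch whose labels agree with $\hat\bx\bmod p$. If $\hat x_i\equiv0$, the tables (\ref{eqn_tables}) lie in $\ker\sigma_i$. If $\hat x_i\not\equiv0$, their restrictions to depth $a'-1$ lie in $\sigma_i\mathcal{M}$. So $\mathcal{M}$ contains these tables at every stage. Its dimension never falls below $g$, and the branch is never discarded.$\hfill\square$

\subsection{The Iterative Procedure: Proof of Theorem~\ref{thm_main}}

Every output is a $K$-sparse solution by construction. It remains to bound the tree and to show that no solution is missed.

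\medskip\noindent\textbf{Size of the tree.} Consider a node $T$ at which the lifting step is run. The first $|T|$ coordinates of $\by^T$ are zero. By Lemma~\ref{lem_lift}, $\hat\by$ is nonzero modulo $p$ and has the same zeros. The minor of $\bA_T$ on those columns is nonzero in $\F_p$, so
\begin{align}\label{eqn_progress}
\hat\by\notin\spn\bA_T\quad\text{over }\F_p .
\end{align}
Every child therefore strictly contains $T$. The rows of $\bA$ indexed by a child $T'$ are independent, and the unique representation of $\hat\by$ on $T'$ uses every row in $T'\setminus T$. So the children satisfy (\ref{eqn_branch}).

By induction on $M-|T|$, the subtree at $T$ has at most $M-|T|$ nodes. The whole tree has at most $M$ nodes. Each residual is computed directly from $\by$ and $\bS$, so bit lengths do not accumulate, and Lemmas~\ref{lem_lift} and~\ref{lem_search} give the stated time.

If the root has children, (\ref{eqn_branch}) also shows that the sum of $M-|T|$ over the leaves is at most $M-1$. Each leaf contributes at least $g$, and only leaves produce outputs. Hence there are at most $(M-1)/g$ outputs. If the root has no children, there is at most $1\leq(M-1)/g$.

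\medskip\noindent\textbf{Completeness.} Let $\bx$ be a solution with support $I$, $|I|\leq K$. Let $T$ be a largest node with $T\subseteq I$; the root is one such node. If $\by=\bc\bS$ at this node, then $\bc=\bx$ by full spark, and $\bx$ is output.

Suppose not. Then $T\neq I$, so $|T|<K$ and the lifting step is run, with $\by^T\in\spn\bS_I$. Let $\hat\bx$ be given by Lemma~\ref{lem_lift}. The $M-|I|\geq g$ vectors $\bv_{I,l}(\bS)$ are independent modulo $p$. By (\ref{eqn_eigen}) and Lemma~\ref{lem_search}, the set $J=\supp(\hat\bx\bmod p)\subseteq I$ belongs to $\mathcal{J}$. Since $\hat\bx\bA\equiv\hat\by\pmod p$, the set $T\cup J\subseteq I$ is a child of $T$. By (\ref{eqn_progress}) it is larger than $T$, a contradiction.$\hfill\square$

\subsection{A Signal Fixed in Advance}

Lists cannot be avoided when $M<2K$ and $\by$ is arbitrary. Suppose instead that the $K$-sparse signal $\bx$, with support $I$, is fixed before $\bS=\bA+p\bB$ is drawn. Let $|I'|\leq K$ and $i\in I\setminus I'$. Given all other entries, the event $\bx\bS\in\spn\bS_{I'}$ confines the $i$-th row of $\bB$ to a proper affine subspace. It has probability at most $1/p$. So with probability at least $1-2^{-N}-2^N/p$, the only $K$-sparse solution is $\bx$. In this sense, the example of~\cite{LZ} with $K=2$ and $M=3$ extends to every $K$.

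\section{Measurement Noise}\label{sec_noise}

A real vector can be given to an algorithm only approximately. One more use of Lemma~\ref{lem_LLL} reduces this case to Theorem~\ref{thm_main}. Let
\begin{align}\notag
\Lambda=\Big(M\max_{i,j}|s_{ij}|\Big)^M,\hspace{0.3in} R=2^{M+1}\Lambda,\hspace{0.3in}\kappa=\Lambda\left(1+(\sqrt MR)^M\right).
\end{align}
The number $\Lambda$ bounds every minor of $\bS$ and every norm $\|\bv_{I,l}(\bS)\|$.

\begin{theorem}\label{thm_noise}
On the event of Theorem~\ref{thm_main}, given $\tilde\by\in\mathbb{Q}^{1\times M}$ and a rational $\eta>0$, one can compute a list of at most $(M-1)/(M-K)$ vectors with the following property. For every real $K$-sparse $\bx$ with $\|\tilde\by-\bx\bS\|\leq\eta$, some listed $\bx'$ satisfies
\begin{align}\notag
\supp\bx'\subseteq\supp\bx,\hspace{0.4in}\|\bx'-\bx\|\leq\kappa\eta .
\end{align}
The time is $(N+1)^{a+b}\ell^{O(1)}$, where $\ell$ is now the bit length of $(p,\bS,\tilde\by,\eta)$.
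\end{theorem}

\noindent\textbf{Proof:}\ Apply Lemma~\ref{lem_LLL} with radius $2\Lambda$ to the lattice $\{(\bv,\tilde\by\bv/\eta):\bv\in\mathbb{Z}^M\}$. We obtain an integer matrix $\bU$ with independent columns $\bu_1,\dots,\bu_r$, such that $\|\bu_k\|\leq R$ and $|\tilde\by\bu_k|\leq R\eta$. Let $\by'$ be the orthogonal projection of $\tilde\by$ onto $\{\by:\by\bU=0\}$. It is rational. Run Alg.~\ref{alg_recovery} on $\by'$.

Let $\bx$ be as in the statement, with support $I$. Then $|\tilde\by\,\bv_{I,l}(\bS)|\leq\Lambda\eta$, so every $\bv_{I,l}(\bS)$ lies in the column space of $\bU$. Thus $\by'=\bx'\bS$ for some $\bx'$ supported on $I$, and $\bx'$ is listed.

We have $\det(\bU^\top\bU)\geq1$, and the singular values of $\bU$ are at most $\sqrt MR$. The smallest is therefore at least $(\sqrt MR)^{1-r}$. As $\|\tilde\by\bU\|\leq\sqrt MR\eta$, it follows that $\|\tilde\by-\by'\|\leq(\sqrt MR)^M\eta$. By the same argument, the smallest singular value of $\bS_I$ is at least $1/\Lambda$. Hence $\|\bx'-\bx\|\leq\Lambda(\|\by'-\tilde\by\|+\eta)\leq\kappa\eta$.$\hfill\square$

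\medskip
In particular, the support is found exactly if all nonzero $|x_i|$ exceed $\kappa\eta$. The factor $\kappa$ is enormous, although its bit length is polynomial in that of $\bS$. The theorem shows that finite precision suffices. It does not give robustness to realistic noise.

\section{Maximum-Likelihood Decoding over Finite Fields}\label{sec_codes}

\begin{theorem}\label{thm_codes}
On the event of Theorem~\ref{thm_main}, let $q$ be any prime larger than $(2^M\Lambda)^M$. Then $\{\bc\in\F_q^{1\times N}:\bc\bS=0\}$ is a linear MDS code of dimension $N-M$. All codewords within Hamming distance $K$ of any received word can be listed in time $(N+1)^{a+b}\ell^{O(1)}$, where $\ell$ is the bit length of $(p,q,\bS)$. For $K=M-1$, a nearest codeword can be found in the same time.
\end{theorem}

\noindent\textbf{Proof:}\ The square minors of $\bS$ are nonzero integers smaller than $q$ in absolute value, so the code is MDS. Let the integer vector $\by$ represent the syndrome of the received word. We must list the $K$-sparse solutions of $\bx\bS=\by$ over $\F_q$.

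Apply Lemma~\ref{lem_LLL} with radius $\Lambda$ to $\{\bv\in\mathbb{Z}^M:\by\bv\equiv0\pmod q\}$. Let $\bU$ be the matrix of the $r$ vectors returned. It has a nonzero minor of order $r$, which is at most $(2^M\Lambda)^r<q$ in absolute value and hence prime to $q$. Since $\by\bU\equiv0\pmod q$, we can adjust the $r$ corresponding coordinates of $\by$ to obtain a rational $\by'$, with denominators prime to $q$, such that $\by'\equiv\by\pmod q$ and $\by'\bU=0$.

By Cramer's rule, each $K$-sparse rational solution of $\bx'\bS=\by'$ has denominators prime to $q$. It therefore reduces to a solution over $\F_q$. Conversely, let $\bx$ be a $K$-sparse solution over $\F_q$, with support $I$. The vectors $\bv_{I,l}(\bS)$ lie in the lattice and have norm at most $\Lambda$, so $\by'$ annihilates them. Thus $\by'=\bx'\bS$ with $\bx'$ supported on $I$, and $\bx'$ reduces to $\bx$ by the MDS property. It suffices to run Alg.~\ref{alg_recovery} on $\by'$ and reduce its outputs modulo $q$.

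If $K=M-1$ and the list is empty, the error pattern supported on the first $M$ coordinates has minimum weight.$\hfill\square$

\medskip
For $\bS=\bA+p\bB$, we may take $\log q=N^{O(a)}$. Thus, at every rate, there are linear MDS codes with $\log q=N^{O(\log N)}$ whose maximum-likelihood decoder runs in time polynomial in $N\log q$. For every fixed $\epsilon>0$, there are also such codes with $\log q=N^{O(1)}$ and decoding time $\exp(O(N^\epsilon))$. The first statement relies on symbols of quasi-polynomial length, so it does not settle the problem raised in~\cite{GV} for symbols of polynomial length.

\section{Future Work}

\begin{enumerate}
\item \textbf{Polynomial time.} We do not know whether both the bit length and the time can be polynomial in $N$ when $M=K+1$. Our lifting step writes down all Taylor coefficients of degree up to $a$, and our search allows $a+b-2$ exceptions. Both would have to be improved.
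\item \textbf{Explicit designs.} Randomness enters only through the choice of $p$ and Lemmas~\ref{lem_branch} and~\ref{lem_transfer}. We know of no efficient way to certify the conclusions of these lemmas.
\item \textbf{Designs without rounding.} Our decoder uses the low-order digits of $\bS$. Does an unmodified $\alpha$-stable design with very small $\alpha$ also make (\ref{eqn_L0}) tractable for every $\by$?
\end{enumerate}

\section{Conclusion}

Separating the scales of a design, as L0 projections do, can make L0 minimization itself tractable. For the two-scale design, all $K$-sparse solutions can be listed from $K+1$ measurements, for every measurement vector, in quasi-polynomial time. With entries of polynomial length, the time is subexponential. The main step is to recover, from one measurement vector, approximate derivatives with respect to the design, whose joint eigenvalues reveal the supports.

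\appendix

\section{Proof of Lemma~\ref{lem_branch}}\label{app_branch}

We work over $\F_p$ and $\F_p(\bZ)$. For a tuple $\mathcal{T}$ of subsets of $[N]$, each of size less than $M$, form the matrix whose columns are all the cofactor vectors $\bv_{I,l}(\bZ)$ with $I\in\mathcal{T}$. Let $\rho_{\bZ}(\mathcal{T})$ be its rank, and let $\rho_{\bA}(\mathcal{T})$ be its rank after substituting $\bA$ for $\bZ$. The two are equal unless $\bA$ is a zero of one fixed nonzero minor, which has degree at most $N^2$.

There are at most $2^{N(N+1)}$ tuples of length $M+1$. Since repeats are allowed, these cover all shorter tuples too. There are at most $2^{2N}$ square submatrices of $\bA$. The entries of $\bA$ are uniform on $2^{4N^2}$ distinct elements of $\F_p$. So the probability that property 1 fails, or that $\rho_{\bA}\neq\rho_{\bZ}$ for some such tuple, is at most
\begin{align}\notag
\frac{2^{2N}N+2^{N(N+1)}N^2}{2^{4N^2}}\leq2^{-3N^2+3N+1}\leq2^{-N-1},
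\end{align}
where we used $N\geq2$. Assume that neither happens. Then the cofactor vectors span the kernels, and
\begin{align}\label{eqn_generic}
\dim\bigcap_{I\in\mathcal{T}}\spn\bA_I=M-\rho_{\bA}(\mathcal{T})=M-\rho_{\bZ}(\mathcal{T})=\dim\bigcap_{I\in\mathcal{T}}\spn\bZ_I
\end{align}
for all tuples of length at most $M+1$.

Let $T,\bar\by,T_1,\dots,T_L$ be as in property 2. First suppose that $1\leq L\leq M$, and put $\mathcal{T}=(T_1,\dots,T_L)$. For $i\in T_k\setminus T$, the vector $\bar\by$ shows that appending $T_k\setminus\{i\}$ to $\mathcal{T}$ strictly lowers the dimension on the left of (\ref{eqn_generic}). The same is then true on the right. A vector space over the infinite field $\F_p(\bZ)$ is not a finite union of proper subspaces. So there is
\begin{align}\notag
\bY\in\bigcap_k\spn\bZ_{T_k}\quad\text{with}\quad\bY\notin\spn\bZ_{T_k\setminus\{i\}}\ \text{ for all }k\text{ and }i\in T_k\setminus T .
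\end{align}
Write $\bY=\bx^{(k)}\bZ$ with $\bx^{(k)}$ supported on $T_k$. Outside $T$, the support of $\bx^{(k)}$ is exactly $T_k\setminus T$. Hence the $\bx^{(k)}$ are distinct, and we can choose $c_1,\dots,c_N\in\F_p(\bZ)$ so that the values $\sum_ic_ix_i^{(k)}$ are distinct.

By Lemma~\ref{lem_ideal}, the spaces $\ker\bZ_{T_k}$ lie in eigenspaces of $\sum_ic_i\bG_i$ for these distinct eigenvalues. Their sum is therefore direct, and
\begin{align}\notag
\sum_{k=1}^L\left(M-|T_k|\right)=\rho_{\bZ}(\mathcal{T})=\rho_{\bA}(\mathcal{T})=\dim\sum_{k=1}^L\ker\bA_{T_k}.
\end{align}
Every $\ker\bA_{T_k}$ lies in $\{\bv\in\ker\bA_T:\bar\by\bv=0\}$. This space has dimension $M-|T|-1$, because $\bar\by\notin\spn\bA_T$. That proves (\ref{eqn_branch}) for $L\leq M$. If $L>M$, applying (\ref{eqn_branch}) to $M$ of the sets would give $M\leq M-1$, so this case cannot occur.$\hfill\square$

\section{Proof of Lemma~\ref{lem_transfer}}\label{app_transfer}

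There are at most $(NM+1)^n\leq D$ monomials of degree at most $n$. Hence there are at most $(2^{2D+1}+1)^D\leq2^{3D^2}$ small polynomials. Since $M^2\leq\sqrt D/2$ and $D\geq64$, the number of matrices to consider is at most
\begin{align}\notag
M\,2^{3D^2M^2}\leq M\,2^{D^3/4}.
\end{align}

Fix one of them, with determinant $f$. If $f=0$ there is nothing to prove. Otherwise, $f$ has degree at most $nM$, and its coefficients are at most $M!\,(D2^{2D})^M\leq2^{4DM}<p$ in absolute value. Let $d=\ord f$, and let $f_d$ be the homogeneous part of degree $d$. By the coefficient bound, $f_d$ is nonzero modulo $p$. For every $\bD\equiv p\bB\pmod{p^2}$,
\begin{align}\notag
f(\bD)\equiv p^{d}f_d(\bB)\pmod{p^{d+1}} .
\end{align}
So $\val f(\bD)=d$ for all such $\bD$, unless $f_d(\bB)\equiv0\pmod p$. That event has probability at most $nM/p$. Since $nM^2\leq D$ and $p>2^{D^3}$, the union bound gives a total failure probability of at most $D\,2^{-3D^3/4}\leq2^{-N-1}$.$\hfill\square$

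\end{document}
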